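# When Can Pretraining Replace Labels? A Sharp Computational Threshold for Autoregressive and Masked Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative self-supervised learning (SSL) is expected to model a corpus made of many unlabeled classes. Existing comparisons of autoregressive and masked SSL describe the optimal solutions of the two objectives, but not when those solutions can be found. We answer this question for corpora whose $k$ classes are Ising models on $n$ tokens, with bounded fields and unknown, possibly dense interactions. The deciding quantity is a within-class connectivity parameter $\tau$, the largest ratio of excess autoregressive loss to excess masked loss. We give a pretraining algorithm that runs in time $\exp(\mathrm{poly}(\tau,\log(nk/\varepsilon)))$ and is $\varepsilon$-optimal for both generation and linear classification. It needs no separation, identifiability or minimum weight of the classes. We also show that a polynomial dependence on $\tau$ in the exponent is necessary. Together, these results give a sharp threshold in the total interaction strength per token. Below 1, pretraining takes quasi-polynomial time. Above 1, learning to predict even one token takes time $\exp(n^{\Omega(1)})$, unconditionally for statistical query algorithms, and for all algorithms if learning with errors is subexponentially hard.

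## 1 Introduction

Autoregressive SSL predicts each token from its prefix, and masked SSL predicts hidden tokens from both sides. Zhang et al. (2024) compared the two through their co-occurrence matrices. They linked downstream classification to the connectivity created by masking, and computed the relevant spectra in a toy model with independent tokens inside each class.

Their classification guarantee concerns an exact minimizer of the population loss. In a corpus with many overlapping classes, finding that minimizer is a large part of the problem. The best prediction of a token averages over the posterior of the class, and the learner never sees the class. This raises a basic question: *which property of the classes allows either objective to be optimized efficiently without labels?*

We study this question when every class is an Ising model, the model whose masked predictions are logistic in the context. Its *width* is the largest total interaction strength at one token. A single class of any constant width can be learned in polynomial time. With many classes, we find a computational phase transition at width 1 (Table 1).

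**Table 1.** Time needed to learn a nearly optimal predictor of a masked token. Here $\gamma>0$ is any small constant and the fields are bounded.

| Corpus | Width at most $1-\gamma$ | Width at most $1+\gamma$ |
|---|---|---|
| One class (Klivans & Meka, 2017) | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ |
| Up to $n$ unlabeled classes (this paper) | $\exp(\mathrm{polylog}\,n)$ | $\exp(n^{\Omega(1)})$, for statistical queries or under LWE |

Our contributions are the following.

- **The masked loss locates every class.** A robust form of gradient descent finds a reference model within polylogarithmic distance of any well-connected class, even if the rest of the corpus is arbitrary.
- **The autoregressive loss completes the model.** Each class is a low-degree correction of its reference. One convex program then gives nearly optimal generation, and its features give nearly Bayes-optimal linear classification.
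- **Connectivity cannot be dropped.** Just above width 1, we construct corpora in which a token and a label are both highly predictable, yet neither prediction can be learned efficiently.

## 2 Related Work

**Theory of generative SSL.** The spectral analysis of HaoChen et al. (2021) was carried over to generative objectives by Zhang et al. (2024); see also Zhang et al. (2026). Koehler et al. (2023) and Li et al. (2024) relate the statistical efficiency of masked prediction to functional inequalities, including the one we use. Cai & Shi (2026) study the insensitivity of masked losses to mode weights. Koehler et al. (2025) show how to sample a mixture once its masked predictions are known. We study the cost of learning those predictions.

**Learning mixtures.** Even for classes with independent binary tokens, the best published general bound we know is $(n/\varepsilon)^{O(k^2)}$, up to factors depending on $k$. It is due to Chen & Moitra (2019), improves on Feldman et al. (2008), and also allows unbounded fields. Anandkumar et al. (2012) learn mixtures of trees under rank and sparsity conditions. For spherical Gaussians, quasi-polynomial algorithms were given by Diakonikolas & Kane (2020) and Gatmiry et al. (2024). From the latter we take the plan of combining rough centers with polynomial corrections.

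Our first stage adapts the list-decoding method of Charikar et al. (2017) and Kothari & Steinhardt (2017), including the latter's idea of deriving sum-of-squares certificates from a Poincaré inequality. Our second stage uses positive semidefinite density models (Marteau-Ferey et al., 2020), recently applied to Gaussian mixtures in arXiv:2612.38154.

**Computational thresholds.** Sly (2010) and Galanis et al. (2024) establish thresholds for sampling spin systems, the latter with mean-field gadgets. Risteski & Vuong (2026) establish one for learning to sample from a single Ising model. Our lower bound concerns prediction, and each of its classes mixes in polynomial time. It realizes the "parallel pancakes" of Diakonikolas et al. (2017) with Ising models of width close to 1. Bruna et al. (2021) and Gupte et al. (2022) linked Gaussian pancakes to lattice problems. Our reduction uses the coset sampling idea of Boneh et al. (2013).

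## 3 Mathematical Formulation

### 3.1 Pretraining Objectives

A text is a string $x\in\{\pm1\}^n$. For data $P$ and a model $Q$, the autoregressive loss and the one-token masked loss are
$$
\mathcal L_{ar}=-\mathbb E_P\sum_i\log Q(x_i\mid x_{<i}),\qquad
\mathcal L_m=-\mathbb E_P\sum_i\log Q(x_i\mid x_{-i}).
$$
Their excess values over $Q=P$ are, respectively, $\mathrm{KL}(P\|Q)$ and
$$
\mathrm{KL}_m(P\|Q)=\sum_i\mathbb E_P\,\mathrm{KL}\big(P(\cdot\mid x_{-i})\,\|\,Q(\cdot\mid x_{-i})\big).
$$

For a symmetric matrix $J$ with zero diagonal and a field $h\in\mathbb R^n$, the Ising model is
$$
p_{J,h}(x)\propto\exp\big(\tfrac12x^\top Jx+h^\top x\big).
$$
Its masked prediction is $\mathbb E[x_i\mid x_{-i}]=\tanh((Jx+h)_i)$. The *width* of $J$ is $\max_i\sum_u|J_{iu}|$, and its *spread* is $\lambda_{\max}(J)-\lambda_{\min}(J)$.

### 3.2 Revisiting Connectivity as a Ratio of Losses

For $\tau\ge1$, we call a positive distribution $p$ **$\tau$-connected** if
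$$
\mathrm{KL}(P'\|p)\le\tau\,\mathrm{KL}_m(P'\|p)\qquad\text{for every distribution }P'. \tag{1}
$$
This property is known as approximate tensorization of entropy.

Write $\partial_if=(f|_{x_i=1}-f|_{x_i=-1})/2$ and $\nabla f=(\partial_if)_i$, and let $\mathrm{Var}_i$ denote variance given $x_{-i}$. Expanding (1) around $P'=p$ gives the Poincaré inequality
$$
\mathrm{Var}_pf\le\tau\sum_i\mathbb E_p\mathrm{Var}_if\le\tau\,\mathbb E_p\|\nabla f\|^2. \tag{2}
$$
The first inequality says that the normalized co-occurrence matrix between texts and their one-token-masked views has second singular value at most $\sqrt{1-1/(\tau n)}$. Small $\tau$ therefore means strong connectivity.

We use two known results.

- **(F1)** If $J$ has width at most $1-\gamma$ and $\|h\|_\infty\le B$, then (1) holds with $\tau$ depending only on $\gamma$ and $B$ (Marton, 2019; Götze et al., 2019).
- **(F2)** If $J$ has spread at most $1-\gamma$, then (1) holds with $\tau=1/\gamma$ for every $h$ (Anari et al., 2022; Chen & Eldan, 2022; Lee, 2024).

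### 3.3 Corpus and Downstream Tasks

Fix a constant $\lambda\ge1$. A known compact family $\mathcal J$ of interaction matrices of width at most $\lambda$ is **$(\lambda,\tau)$-admissible** if:

1. $p_{J,h}$ is $\tau$-connected whenever $J\in\mathcal J$ and $\|h\|_\infty\le4\lambda$;
2. $DJD\in\mathcal J$ whenever $J\in\mathcal J$ and $D$ is diagonal with entries in $[0,1]$;
3. a nearest point of $\mathcal J$ in Frobenius norm can be found in polynomial time, up to an additive error of 1 in the distance.

Both (F1) and (F2) give admissible families (Appendix A.5). A **corpus** over $\mathcal J$ is any mixture
$$
P=\sum_{j=1}^kw_jp_j,\qquad p_j=p_{J_j,h_j},\quad J_j\in\mathcal J,\quad\|h_j\|_\infty\le\lambda .
$$
All weights and parameters are unknown. The mixture itself need not be well connected.

**Content generation.** We want a model $Q$ with $\mathrm{KL}(P\|Q)\le\varepsilon$. By the chain rule, such a model also has excess loss at most $\varepsilon$ when predicting any set of tokens from any other set.

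**Linear classification.** The label is an arbitrary function $y(j)$ of the class, so one label may cover many classes. We want features, computed without labels, on which a linear classifier nearly attains the Bayes error.

Running times count real arithmetic operations and samples. Implicit constants may depend on $\lambda$.

## 4 A Computational Threshold for Generative SSL

### 4.1 Locating the Classes with the Masked Loss

Without separation, the parameters of a class may be unidentifiable. A rough approximation will suffice. We call $p_{J,h}$ a **$D$-reference** for $p=p_{J^*,h^*}$ if
$$
\|J-J^*\|_F^2+\mathbb E_p\big\|(J-J^*)x+h-h^*\big\|^2\le D .
$$
The uniform distribution is always an $O(n)$-reference. The first theorem reduces this to a polylogarithm.

**Theorem 4.1.** *Let $\mathcal J$ be $(\lambda,\tau)$-admissible, let $\alpha\in(0,1)$, and put $K_\alpha=\tau\log(8n/\alpha)$. There is an algorithm that takes samples from any distribution $P$, runs in time $\exp(\mathrm{poly}(K_\alpha))$, and outputs $J\in\mathcal J$ and $h$ with $\|h\|_\infty\le3\lambda$.*

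*Suppose $p=p_{J^*,h^*}$ satisfies $J^*\in\mathcal J$, $\|h^*\|_\infty\le\lambda$ and $P\ge\alpha p$ pointwise. Then the output is a $\mathrm{poly}(K_\alpha)$-reference for $p$ with probability at least $\exp(-\mathrm{poly}(K_\alpha))$.*

The algorithm descends the masked loss of the single class $p$. Each step needs a mean and a covariance under $p$, although we cannot tell which samples came from $p$. Connectivity lets a semidefinite program guess these quantities with polylogarithmic error. Repeating the algorithm gives a list containing a reference for every class of weight at least $\alpha$.

### 4.2 Generalization on Generation and Classification

A reference can be at total variation distance nearly 1 from its class. Nevertheless, a low-degree polynomial repairs the difference.

**Theorem 4.2.** *Let $p$ and $\nu$ be $\tau$-connected Ising models of width at most $\lambda$, and let $\nu$ be a $D$-reference for $p$, where $D\ge1$. For every $\xi\in(0,1/2)$ there is a real polynomial $\phi$ of degree at most $m=\mathrm{poly}(\tau,D)\log(1/\xi)$ such that*
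$$
\|\sqrt p-\phi\sqrt\nu\|_2\le\xi,\qquad\max_x|\phi(x)|\le(2n)^{O(m)} .
$$

Thus the square roots of all heavy classes lie near one known linear space. Fitting the likelihood by sums of squares from this space is a convex problem, which leads to our main positive result.

**Theorem 4.3.** *Let $P$ be a corpus over a $(\lambda,\tau)$-admissible family, let $\varepsilon\in(0,1)$, and put $K=\tau\log(8nk/\varepsilon)$. From unlabeled samples, in time $\exp(\mathrm{poly}(K))$, one can compute a model $Q$ and a feature map $\Phi$ for which each of the following holds with probability at least $0.9$.*

1. *(Generation.) $\mathrm{KL}(P\|Q)\le\varepsilon$. In randomized time $\exp(\mathrm{poly}(K))\,\mathrm{poly}(1/\varepsilon')$, one can sample $Q$ to total variation error $\varepsilon'$, or evaluate any autoregressive or masked conditional probability of $Q$ to relative error $\varepsilon'$.*
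2. *(Classification.) For any given labeling $y(j)$, a linear classifier on the frozen features $\Phi$, trained on labeled samples in time $\exp(\mathrm{poly}(K))$, has error at most the Bayes error plus $\varepsilon$.*

### 4.3 Hardness under Weak Connectivity

Predicting the last token from all the others is a subproblem of both objectives. We show that this one prediction can be intractable, even with labeled data.

A *statistical query* (SQ) learner sees the data only through expectations of $[-1,1]$-valued functions, each returned within a given tolerance.

In *learning with errors* (LWE) with binary secrets, one must distinguish uniform samples on $\mathbb Z_q^{d+1}$ from samples $(a,\langle s,a\rangle+e\bmod q)$. Here $s\in\{0,1\}^d$ is a fixed random secret, $a$ is uniform, and $e\in\mathbb Z$ has law $\chi(e)\propto\exp(-e^2/2\sigma^2)$. We take $q=\mathrm{poly}(d)$ and $\sigma=q/32$. The subexponential LWE assumption is that this takes time $\exp(d^{\Omega(1)})$; see Regev (2009) and Brakerski et al. (2013) for the relation to lattice problems.

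**Theorem 4.4.** *Fix $\gamma\in(0,1)$. For every large $d$ there are $n=\Theta(d^6)$, $k=\Theta(d^3)$, $\tau=\Theta(d^2)$, and corpora $(P_s)_{s\in\{0,1\}^d}$ with binary labels over one $(2,\tau)$-admissible family, with the following properties.*

1. *Every class has width at most $1+\gamma$ and fields bounded by 1.*
2. *From the first $n-1$ tokens, the label is predictable with accuracy $0.96$ and the last token with accuracy $0.85$. This remains true if those tokens are masked independently with any probability up to $0.9$.*

*Call a learner successful if, for every $s$, it uses labeled samples from $P_s$ to reach accuracy $0.6$ on one of these two tasks with probability at least $2/3$. Then:*

3. *No SQ learner making at most $2^{d/4}$ queries of tolerance $2^{-d/4}$ is successful.*
4. *A successful learner with training and prediction time $T\le2^d$ solves LWE in dimension $d$, for some $q=\Theta(d^3)$, with constant advantage in time $T\,\mathrm{poly}(d)$.*

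Here $d=\Theta(\sqrt\tau)$ and $\log(nk)=O(\log\tau)$. The exponent in Theorem 4.3 must therefore grow polynomially in $\tau$, for SQ learners or under LWE. The two theorems also locate a threshold.

**Corollary 4.5.** *Fix $\gamma\in(0,1)$ and $B\ge1$, and consider mixtures of $k$ Ising models with fields bounded by $B$.*

1. *For width at most $1-\gamma$, both guarantees of Theorem 4.3 are achievable in time $\exp(\mathrm{polylog}(nk/\varepsilon))$. The same holds for any constant width if the spread is at most $1-\gamma$.*
2. *For width at most $1+\gamma$, $k\le n$ and $\varepsilon=0.01$, either guarantee requires time $\exp(n^{\Omega(1)})$ under subexponential LWE. For SQ learners, this bound holds unconditionally for the larger of the query count and the inverse tolerance.*

### 4.4 Discussion

The two objectives play complementary roles in the algorithm. The masked loss has no partition function, so it can be descended for one class before anything is known about the others. The autoregressive loss is the full likelihood, so it fixes the relative mass of distant classes.

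Quasi-polynomial time is necessary for SQ learners even at width 0. Choose a hidden set $S$ of $1+\log_2k$ positions, and mix uniformly over the fields in $\{\pm1\}^S$ with product 1. The result is $2^{-n}(1+\tanh(1)^{|S|}\prod_{i\in S}x_i)$, a noisy parity. For $k\le n$ and a suitable $\varepsilon=k^{-O(1)}$, learning it has SQ complexity $n^{\Omega(\log k)}$ (Blum et al., 1994).

Our results cover binary tokens, pairwise interactions and bounded fields. The algorithm uses quasi-polynomially many samples and is not standard Transformer training. We have not optimized the exponents, and width exactly 1 remains open.

## 5 Conclusion

For corpora of Ising classes, within-class connectivity controls the computational cost of generative pretraining. Strong connectivity lets one pretraining run serve generation and classification, however much the classes overlap. Weak connectivity can make both objectives intractable. In terms of interaction width, the change occurs at 1.

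## A Proofs

### A.1 Proof of Theorem 4.1

Expectations in this subsection are under $p$. For polynomials in an auxiliary vector $v$, write $U\preceq V$ if $V-U$ is a sum of squares. We use three elementary facts.

- Nonnegative quadratic forms are sums of squares, and sums of squares are closed under addition and multiplication. Cauchy–Schwarz holds with $\preceq$, by Lagrange's identity.
- If $U,V\succeq0$, then
$$
U^aV^b+U^bV^a\preceq U^{a+b}+V^{a+b}. \tag{3}
$$
Indeed, the difference is $(U^a-V^a)(U^b-V^b)$, which is $(U-V)^2$ times a sum of squares.
- The first inequality in (2) holds with $\preceq$ when the values $f(x)$ are polynomials in $v$. This is because the difference of its sides is a positive semidefinite quadratic form in those values.

The first lemma is a sum-of-squares version of the moment recursion of Aida & Stroock (1994).

**Lemma A.1.** *Let $G_v(x)$ be vector-valued and linear in $v$. Put $U=\|G_v\|^2$ and $\Gamma=\sum_i\|\partial_iG_v\|^2$, and let $t$ be a power of two. Suppose that $\mathbb EU\preceq a\|v\|^2$ and $\mathbb E\Gamma^s\preceq g^s\|v\|^{2s}$ for all powers of two $s\le t$. Then, for the same $s$,*
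$$
\mathbb EU^s\preceq(3c)^s\|v\|^{2s},\qquad c=\max(a,\,4\tau t^2g).
$$

*Proof.* Fix $i$ and $x_{-i}$, and let subscripts $\pm$ denote the value of $x_i$. Since $U_+-U_-=2\langle\partial_iG,G_++G_-\rangle$, we have
$$
\begin{aligned}
(U_+^s-U_-^s)^2&\preceq8\|\partial_iG\|^2(U_++U_-)\Big(\sum_{b=0}^{s-1}U_+^bU_-^{s-1-b}\Big)^2\\
&\preceq8s^2\|\partial_iG\|^2\,(U_+^{2s-1}+U_-^{2s-1}).
\end{aligned}
$$
The second step applies (3) to a symmetric polynomial in $U_\pm$ whose nonnegative coefficients sum to $2s^2$.

If $p_\pm$ are the conditional probabilities of $x_i$, then $\mathrm{Var}_if=p_+p_-(f_+-f_-)^2$ and $p_+p_-\le p_\pm$. Hence (2) gives
$$
\mathbb EU^{2s}\preceq(\mathbb EU^s)^2+\tfrac12\mathbb E[U^{2s-1}V],\qquad V=16\tau s^2\Gamma .
$$
By (3), $U^{2s-1}V\preceq U^{2s}+V^{2s}$. So for $2s\le t$,
$$
\mathbb EU^{2s}\preceq2(\mathbb EU^s)^2+c^{2s}\|v\|^{4s}.
$$
Induction yields $\mathbb EU^s\preceq3^{s-1}c^s\|v\|^{2s}$. ∎

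**Lemma A.2.** *Let $P\ge\alpha p$, and let $Y(x)\in\mathbb R^{n'}$ be a known map with $\|Y\|\le G$ and mean $\mu$ under $p$, where $G\ge2$. Let $t$ be a power of two with $4^t\ge5G^2/\alpha$. Suppose that, for a known $B\ge1$,*
$$
\mathbb E\langle Y-\mu,v\rangle^{2t}\preceq B^{2t}\|v\|^{2t}.
$$
*Using samples of $Y$ under $P$, in time $(n'G)^{O(t)}$, one can output a vector that is within $128B$ of $\mu$ with probability at least $(\alpha/8)^{\lceil\log_2G\rceil}$.*

*Proof.* We maintain an estimate in the ball of radius $G$ and an error bound $R$, starting from $0$ and $R=G$. It suffices to halve the bound with probability $\alpha/8$ whenever $R\ge128B$.

Translate the current estimate to the origin, so that $\|\mu\|\le R$. Draw $N=\lceil64(2G)^{4t}/\alpha\rceil$ fresh samples $y_a$, which now have norm at most $2G$. We may regard each sample as drawn from $p$ independently with probability $\alpha$. Let $I$ index those samples, and put $Z_a=y_a-\mu$.

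By Chebyshev's inequality, with probability at least $1/2$ we have $|I|\ge\alpha N/2$ and the average of $Z_a^{\otimes2t}$ over $I$ is within Frobenius distance 1 of its expectation. Viewing the error as a matrix acting on $v^{\otimes t}$ then gives
$$
\operatorname{avg}_{a\in I}\langle Z_a,v\rangle^{2t}\preceq(B^{2t}+1)\|v\|^{2t}\preceq(2B)^{2t}\|v\|^{2t}. \tag{4}
$$

Introduce linear functionals $L_1,\dots,L_N$ on polynomials of degree at most $2t$, and $L_0$ on homogeneous polynomials of degree $2t$. For $a\ge1$, require
$$
L_a1=1,\qquad L_af^2\ge0\ \ (\deg f\le t),\qquad L_af^2\le L_0f^2\ \ (f\text{ homogeneous of degree }t).
$$
With $u_a=L_av$, minimize
$$
\sum_{a=1}^N\|y_a-u_a\|^2+\alpha N\,\frac{L_0\|v\|^{2t}}{R^{2t}}
$$
to additive error $\alpha N$. This is a semidefinite program of size $(n'G)^{O(t)}$. Gaussian moments give a strictly feasible point and the penalty bounds all variables, so the ellipsoid method applies.

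We compare the solution with two feasible points. First, let every functional be evaluation at $0$. The objective is then at most $4G^2N$, so our solution satisfies
$$
L_0\|v\|^{2t}\le(4G^2/\alpha+1)R^{2t}\le(2R)^{2t}. \tag{5}
$$
Second, replace $L_a$ by evaluation at $\mu$ for each $a\in I$, and add evaluation at $\mu$ to $L_0$. The penalty grows by at most $\alpha N$. Therefore $\sum_{a\in I}(\|y_a-u_a\|^2-\|Z_a\|^2)\le2\alpha N$, which gives
$$
\operatorname{avg}_I\|u_a-\mu\|^2\le4+2\operatorname{avg}_I\langle Z_a,u_a-\mu\rangle .
$$

Repeated use of $(L_af)^2\le L_af^2$ shows that
$$
\langle Z_a,u_a\rangle^{2t}\le L_a\langle Z_a,v\rangle^{2t}\le L_0\langle Z_a,v\rangle^{2t}.
$$
Since $L_0$ is nonnegative on sums of squares, (4) and (5) give $\operatorname{avg}_I\langle Z_a,u_a\rangle\le4BR$. Evaluating (4) at $v=\mu$ gives $|\operatorname{avg}_I\langle Z_a,\mu\rangle|\le2BR$. Hence
$$
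\operatorname{avg}_I\|u_a-\mu\|^2\le16BR\le R^2/8 .
$$
At least half of $I$ therefore has $\|u_a-\mu\|\le R/2$. Choose $a\in[N]$ uniformly, undo the translation, and project $u_a$ onto the ball of radius $G$. This succeeds with overall probability at least $\alpha/8$. ∎

**Lemma A.3.** *Let $P\ge\alpha p$. Let $F:\{\pm1\}^n\to[-2,2]^{2n}$ be efficiently computable, and suppose that the matrix $\partial F=(\partial_1F,\dots,\partial_nF)$ always has operator norm at most $\Lambda=2+\lambda$. In time $\exp(\mathrm{poly}(K_\alpha))$, with probability at least $\exp(-\mathrm{poly}(K_\alpha))$, one can estimate $\mathbb EF$ in Euclidean norm and $\mathrm{Cov}(F)$ in Frobenius norm to error $b=\mathrm{poly}(K_\alpha)$.*

*Proof.* Take $G=32n$ and $t=O(\log(8n/\alpha))$ in Lemma A.2.

For $G_v=\langle v,F-\mathbb EF\rangle$, we have $\Gamma\preceq\Lambda^2\|v\|^2$, and (2) gives $\mathbb EU\preceq\tau\Lambda^2\|v\|^2$. Lemmas A.1 and A.2 produce an estimate $\hat\mu$ of $\mathbb EF$ with error $b_0=\mathrm{poly}(K_\alpha)$. Clip it to $[-2,2]^{2n}$ and put $\bar F=F-\hat\mu$.

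Now let the auxiliary variable be a symmetric matrix $A$. For $G_A=A\bar F$, we have $\Gamma\preceq\Lambda^2\|A\|_F^2$ and $\mathbb EU\preceq(\tau\Lambda^2+b_0^2)\|A\|_F^2$. Lemma A.1 gives
$$
\mathbb E\|A\bar F\|^{2s}\preceq\mathrm{poly}(K_\alpha)^s\,\|A\|_F^{2s} \tag{6}
$$
for all powers of two $s\le t$.

Finally, take $Y=\bar F\bar F^\top$ and $G_A=\langle A,Y-\mathbb EY\rangle$. Then
$$
\partial_iG_A=2(\partial_iF)^\top A\bar F-2x_i(\partial_iF)^\top A\,\partial_iF,
$$
so $\Gamma\preceq8\Lambda^2\|A\bar F\|^2+8\Lambda^4\|A\|_F^2$. By (2), (3) and (6), Lemma A.1 applies with $a,g=\mathrm{poly}(K_\alpha)$. Lemma A.2 then estimates $\mathbb EY$, which differs from $\mathrm{Cov}(F)$ by at most $b_0^2$ in Frobenius norm. ∎

*Proof of Theorem 4.1.* All iterates have $J$ in the convex set $\mathcal W$ of symmetric zero-diagonal matrices of width at most $\lambda$, and $h\in[-3\lambda,3\lambda]^n$. Put $\kappa=\operatorname{sech}^2(4\lambda)$. Define the masked prediction residual
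$$
r(x)=x-\tanh(Jx+h),
$$
and let $r^*$ be the residual at $(J^*,h^*)$.

Since $|\partial_i\tanh((Jx+h)_u)|\le|J_{ui}|$, we have $\|\partial r\|_{op}\le1+\lambda$. So Lemma A.3 applies to $F=(x,r)$. We call it $\mathrm{poly}(K_\alpha)$ times with fresh samples and assume that every call succeeds, which has probability at least $\exp(-\mathrm{poly}(K_\alpha))$. We may assume $b\ge1$.

**Step 1: fitting the field.** Fix $J$. As a function of $h_i$, the mean $\mathbb Er_i$ has derivative in $[-1,-\kappa]$. It has a zero $h_i^\circ\in[-3\lambda,3\lambda]$, because $|\mathbb Ex_i|\le\tanh(2\lambda)$.

Add the estimate of $\mathbb Er$ to $h$, and clip to the box. The new distance to $h^\circ$ is at most $(1-\kappa)\|h-h^\circ\|+b$. After $O(\log(8n))$ updates,
$$
\|\mathbb Er\|\le\|h-h^\circ\|\le b_1:=2b/\kappa. \tag{7}
$$

**Step 2: a covariance lower bound.** Since $\mathbb E[r_i^*\mid x_{-i}]=0$, the matrix $\mathrm{Cov}(r^*,x)$ is diagonal. Its entries are $\mathbb E\,\mathrm{Var}_i(x_i)\ge\kappa$. By Cauchy–Schwarz and (2),
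$$
\kappa^2\|v\|^4\le\mathrm{Var}\langle v,x\rangle\cdot\mathrm{Var}\langle v,r^*\rangle\le\mathrm{Var}\langle v,x\rangle\cdot\tau(1+\lambda)^2\|v\|^2 .
$$
Together with (2), this places the eigenvalues of $\mathrm{Cov}(x)$ in $[\sigma_0,\tau]$, where $\sigma_0=\kappa^2/(\tau(1+\lambda)^2)$.

**Step 3: fitting the interactions.** Suppose (7) holds. Put
$$
\Delta=J-J^*,\qquad\delta=\Delta x+h-h^*,\qquad H=\mathbb E\|\delta\|^2,\qquad u=r^*-r .
$$
Then $|u_i|\le|\delta_i|$, $u_i\delta_i\ge\kappa\delta_i^2$ and $\|\mathbb Eu\|\le b_1$.

Let $C$ be the off-diagonal part of $\mathrm{Cov}(r,x)$. By Step 2, it is also the off-diagonal part of $-\mathrm{Cov}(u,x)$. Consequently,
$$
\begin{gathered}
-\langle\Delta,C\rangle=\mathbb E\langle u,\delta\rangle-\langle\mathbb Eu,\mathbb E\delta\rangle\ge\kappa H-b_1\sqrt H\ge\frac{\kappa H}2-\frac{b_1^2}{2\kappa},\\
\|C\|_F^2\le\tau H,\qquad H\ge\sigma_0\|\Delta\|_F^2 .
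\end{gathered} \tag{8}
$$
With $\eta=\kappa/(2\tau)$ and $\rho=\eta\kappa\sigma_0/2$, these bounds give
$$
\|\Delta+\eta C\|_F^2\le\|\Delta\|_F^2-\tfrac12\eta\kappa H+b_1^2\le(1-\rho)\|\Delta\|_F^2+b_1^2 .
$$
Let $\hat C$ be the estimate of $C$. Replace $J$ by the projection of $J+\eta\hat C$ onto $\mathcal W$, and repeat Step 1. The new error is at most $(1-\rho/2)\|\Delta\|_F+b_1+b$. Starting from $J=0$, we reach $\|\Delta\|_F\le\mathrm{poly}(K_\alpha)$ in $O(\rho^{-1}\log(8n))$ rounds.

**Step 4: output.** Move $J$ to an approximately nearest point of $\mathcal J$. The error becomes at most $2\|\Delta\|_F+1$. Run Step 1 once more. For the final pair, (8) gives
$$
\kappa H/2\le\|\Delta\|_F\sqrt{\tau H}+b_1^2/(2\kappa),
$$
so $H\le\mathrm{poly}(K_\alpha)$. ∎

### A.2 Proof of Theorem 4.2

Write $p=p_{J^*,h^*}$ and $\nu=p_{J,h}$, and define $\Delta$ and $\delta$ as above. The function $\ell=\log(p/\nu)$ is a quadratic polynomial with $\nabla\ell=-\delta$. We begin by bounding its exponential moments slightly beyond $[0,1]$.

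**Lemma A.4.** *There is $\eta\in(0,1]$ with $1/\eta=\mathrm{poly}(\tau,D)$ such that $\mathbb E_\nu e^{s\ell}\le e^2$ for all $s\in[-\eta,1+\eta]$.*

*Proof.* Let $\pi\in\{p,\nu\}$, with mean $\mu_\pi$. Two $\pm1$ variables with fields $a$ and $a'$ have KL divergence at most $(a-a')^2/2$. So (1) implies, for positive $P'$,
$$
\mathrm{KL}(P'\|\pi)\le\tfrac\tau2\,\mathbb E_{P'}\|\nabla\log(P'/\pi)\|^2. \tag{9}
$$

We use Herbst's argument. If $\pi_s\propto\pi e^{sf}$ and $\psi(s)=\log\mathbb E_\pi e^{sf}$, then $(\psi(s)/s)'=\mathrm{KL}(\pi_s\|\pi)/s^2$. Hence, on any interval around $0$,
$$
\mathrm{KL}(\pi_s\|\pi)\le as^2\quad\Longrightarrow\quad\psi(s)\le s\,\mathbb E_\pi f+as^2. \tag{10}
$$
For linear $f$, (9) and (10) give $\mathbb E_\pi e^{\langle v,x-\mu_\pi\rangle}\le e^{\tau\|v\|^2/2}$.

Take $s_0=1/(16\tau\lambda^2)$ and a standard Gaussian vector $g$. Since $\|\Delta\|_{op}\le2\lambda$,
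$$
\mathbb E_\pi e^{s_0\|\Delta(x-\mu_\pi)\|^2}
=\mathbb E_g\mathbb E_\pi e^{\sqrt{2s_0}\langle\Delta g,\,x-\mu_\pi\rangle}
\le\mathbb E_ge^{s_0\tau\|\Delta g\|^2}\le e^{2s_0\tau\|\Delta\|_F^2}.
$$
The variational inequality $\mathbb E_{P'}f\le\mathrm{KL}(P'\|\pi)+\log\mathbb E_\pi e^f$ converts the last two bounds into
$$
\begin{gathered}
\|\mu_{P'}-\mu_\pi\|^2\le2\tau\,\mathrm{KL}(P'\|\pi),\\
\mathbb E_{P'}\|\Delta(x-\mu_\pi)\|^2\le2\tau D+16\tau\lambda^2\,\mathrm{KL}(P'\|\pi).
\end{gathered}
$$

By (9), $\mathrm{KL}(p\|\nu)\le\tau D/2$, so $\|\mu_p-\mu_\nu\|\le\tau\sqrt D$. It follows that $\|\delta(\mu_p)\|\le\sqrt D$ and $\|\delta(\mu_\nu)\|\le(1+2\lambda\tau)\sqrt D$. Since $\delta(x)=\delta(\mu_\pi)+\Delta(x-\mu_\pi)$, there is $A=\mathrm{poly}(\tau,D)\ge1$ such that, for both choices of $\pi$ and all $P'$,
$$
\mathbb E_{P'}\|\delta\|^2\le A\big(1+\mathrm{KL}(P'\|\pi)\big). \tag{11}
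$$

Taking $P'=\pi$ in (11) and applying (9) in both directions gives $|\mathbb E_\pi\ell|\le\tau A/2$. Put $\eta=1/(\tau A)$. For $|s|\le\eta$ and $\pi_s\propto\pi e^{s\ell}$, (9) and (11) give
$$
\mathrm{KL}(\pi_s\|\pi)\le\tfrac12\tau As^2\big(1+\mathrm{KL}(\pi_s\|\pi)\big),
$$
and hence $\mathrm{KL}(\pi_s\|\pi)\le\tau As^2$. By (10), $\mathbb E_\pi e^{\pm\eta\ell}\le e^2$.

Since $\mathbb E_\nu e^{(1+\eta)\ell}=\mathbb E_pe^{\eta\ell}$, the claim holds at both endpoints. Convexity gives it on the whole interval. ∎

*Proof of Theorem 4.2.* We change variables before truncating a Taylor series, as in the interpolation method of Barvinok (2016). For complex $|z|<1$, define the vector
$$
\Psi(z)=\sqrt\nu\,\exp\Big(\frac{\eta z}{2(1-z)}\,\ell\Big).
$$
At $z_0=1/(1+\eta)$ it equals $\sqrt p$. On the circle $|z|=\rho:=(1+\eta)/(1+2\eta)$, the real part of $\eta z/(1-z)$ lies in $[-\eta/2,1+\eta]$. Lemma A.4 gives $\|\Psi(z)\|_2\le e$ there.

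The coefficient of $z^a$ is $\sqrt\nu\,\phi_a$, where $\phi_a$ is a real polynomial of degree at most $a$ in $\ell$. Cauchy's estimate bounds its norm by $e\rho^{-a}$. Moreover,
$$
z_0/\rho=1-\eta^2/(1+\eta)^2\le1-\eta^2/4 .
$$
Thus $\phi=\sum_{a<a_0}z_0^a\phi_a$ satisfies
$$
\|\sqrt p-\phi\sqrt\nu\|_2\le4e\eta^{-2}(1-\eta^2/4)^{a_0}\le\xi
$$
for some $a_0=O(\eta^{-2}\log(1/(\eta\xi)))$. Its degree in $x$ is at most $m=2a_0$.

Finally, $\|\delta(x)\|\le\sqrt D+4\lambda\sqrt n$ for all $x$, and $\ell$ has both a nonnegative and a nonpositive value. So $|\ell|\le2n(\sqrt D+4\lambda\sqrt n)$. Since we may take $A\ge D$, we have $\eta|\ell|=O(n^2)$. Cauchy's estimate on $|z|=1/(2n^2)$, applied at each $x$, gives $|\phi_a(x)|\le O(1)(2n^2)^a$. This proves the bound on $\max_x|\phi(x)|$. ∎

### A.3 Proof of Theorem 4.3

**Computing with reference models.** Let $J\in\mathcal J$ and $\|h\|_\infty\le4\lambda$. By (1), the chain rule and convexity, resampling one random token contracts KL divergence to $p_{J,h}$ by a factor $1-1/(\tau n)$. We can therefore sample to total variation error $\zeta$ in time $\mathrm{poly}(n,\tau,\log(1/\zeta))$. We choose $\zeta$ so small that all such samples couple with exact ones with probability $0.99$.

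The log partition function equals
$$
n\log2+\int_0^1\mathbb E_{p_{tJ,th}}\big[\tfrac12x^\top Jx+h^\top x\big]\,dt .
$$
By admissibility, every model on this path can be sampled. Monte Carlo integration thus gives the partition function to relative error $\xi$ in time $\mathrm{poly}(n,\tau,1/\xi)$, with logarithmic overhead for high confidence.

If $\|h\|_\infty\le3\lambda$, both statements remain true after conditioning on any tokens. Conditioning only deletes rows and columns of $J$ and adds at most $\lambda$ to each field.

**Features.** Let $\xi=(\varepsilon/(8nk))^{C}$ for a large constant $C$, and let $\alpha=\xi^2/k$. Run Theorem 4.1 independently $M=\exp(\mathrm{poly}(K))$ times to obtain $\nu_1,\dots,\nu_M$. With probability $0.99$, every class of weight at least $\alpha$ has a $\mathrm{poly}(K)$-reference in this list.

Estimate the normalizing constants. With probability $0.99$, this gives computable functions $\tilde\nu_c$ such that each ratio $\tilde\nu_c/\nu_c$ is a constant in $[1-\xi,1+\xi]$. Let $R$ and $\tilde R$ be the averages of the $\nu_c$ and the $\tilde\nu_c$. With $m=\mathrm{poly}(K)$ from Theorem 4.2, define
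$$
f(x)=\Big(\sqrt{\tilde\nu_c(x)/\tilde R(x)}\ \prod_{i\in V}x_i\Big)_{c\le M,\ |V|\le m},
\qquad\Phi(x)=f(x)f(x)^\top .
$$
The dimension and norm of $f$ are at most $\exp(\mathrm{poly}(K))$.

Theorem 4.2 supplies vectors $z_j$ such that
$$
\sum_j\Big\|\sqrt{w_jp_j}-\sqrt{\tilde R}\,\langle z_j,f\rangle\Big\|_2^2\le2\xi^2,
\qquad\sum_j\|z_j\|^2\le W=\exp(\mathrm{poly}(K)).
$$
Here $z_j=0$ when $w_j<\alpha$, and the norm bound follows from the bound on $\max|\phi|$ and Parseval's identity. By Cauchy–Schwarz and $\tilde R=(1\pm\xi)R$,
$$
\sum_j\big\|w_jp_j-R\,\langle z_j,f\rangle^2\big\|_1=O(\xi). \tag{12}
$$

**The convex program.** For nonnegative measures, define
$$
\mathrm{div}(a\|b)=\sum_x\big(a\log(a/b)-a+b\big).
$$
Each summand lies between $(\sqrt a-\sqrt b)^2$ and $|a-b|\max(1,\log(a/b))$. Both bounds follow from $\log u\le u-1$.

Fix $S\subseteq[k]$ and let $P_S=\sum_{j\in S}w_jp_j$. For positive semidefinite $A$ with $\operatorname{tr}A\le W$, put $g_A=\xi+\langle A,\Phi\rangle$. Take $A=\sum_{j\in S}z_jz_j^\top$. Then (12) and the bound $Rg_A\ge\xi e^{-O(n)}$ give
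$$
\mathrm{div}(P_S\|Rg_A)=O\big(\xi(n+\log(1/\xi))\big).
$$
Up to a constant independent of $A$, this divergence equals
$$
\mathbb E_{x\sim R}\,g_A(x)-\mathbb E_{(j,x)}\big[\mathbf 1\{j\in S\}\log g_A(x)\big].
$$
This function is convex in $A$. The diameter of the domain and the norms of the stochastic gradients are at most $\exp(\mathrm{poly}(K))$.

After $N$ steps, averaged projected stochastic gradient descent has expected suboptimality $O(\text{diameter}\times\text{gradient bound}/\sqrt N)$ (Nemirovski et al., 2009). We make this at most $\xi^2$ with $N=\exp(\mathrm{poly}(K))$. By Markov's inequality and the choice of $C$, with probability at least $1-\xi$ the output $g_S$ satisfies
$$
\mathrm{div}(P_S\|Rg_S)\le\big(\varepsilon/(3k)\big)^2. \tag{13}
$$

**Generation.** Take $S=[k]$, which requires no labels, and put $Q=Rg_S/Z$ with $Z=\mathbb E_Rg_S$. Then
$$
\mathrm{div}(P\|Rg_S)=\mathrm{KL}(P\|Q)+Z-1-\log Z\ge\mathrm{KL}(P\|Q).
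$$
Since $\xi\le g_S\le\exp(\mathrm{poly}(K))$, rejection sampling from $R$ samples $Q$ in the stated time. For any partial assignment $\omega$,
$$
Q(\omega)=\frac1{MZ}\sum_c\nu_c(\omega)\,\mathbb E_{\nu_c}[g_S\mid\omega].
$$
Each $\nu_c(\omega)$ is a ratio of partition functions, and the expectations can be estimated to relative error by sampling. This evaluates all conditionals of $Q$.

**Classification.** For each label $y$, solve the program with $S_y=\{j:y(j)=y\}$. The rule $\arg\max_yg_{S_y}(x)$ is linear in $\Phi(x)$. Its excess error is at most $\sum_y\|P_{S_y}-Rg_{S_y}\|_1$. By (13), the lower bound on $\mathrm{div}$ and Cauchy–Schwarz, each term is at most $\varepsilon/k$. A union bound over the failure events completes the proof. ∎

### A.4 Proof of Theorem 4.4

The construction uses nearly critical blocks of tokens. The number of positive tokens in a block fluctuates widely enough to be nearly uniform modulo a large integer. A weak extra interaction can then encode an LWE relation among these counts.

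Let $r$ be a positive multiple of 4, and set
$$
m=r^4,\qquad\beta=1-r^{-2},\qquad q=r^3/4,\qquad\sigma=q/32 .
$$
A *block* consists of $m$ tokens with the Curie–Weiss law, proportional to $\exp(\beta(\sum_ux_u)^2/(2m))$.

**Lemma A.5.** *The number $N$ of positive tokens in a block satisfies $|\mathbb Ee^{2\pi\mathrm i\omega N/q}|\le1/2$ for every integer $\omega\not\equiv0\pmod q$.*

*Proof.* The mass function $f$ of $N$ is symmetric about $m/2$. The second difference of $\log f$ at $N$ is
$$
\frac{4\beta}m-\log\Big(1+\frac1N\Big)-\log\Big(1+\frac1{m-N}\Big).
$$
By convexity, the two logarithms sum to at least $2\log(1+2/m)\ge4/(m+2)\ge4\beta/m$. So $f$ is log-concave, with its maximum at $m/2$.

For $N=m/2+z$ with $|z|\le r^3/4$, the second difference is at least
$$
\frac4m\Big(\beta-\frac1{1-4z^2/m^2}\Big)\ge-\frac6{r^6}.
$$
By symmetry, $f(m/2+z)\ge e^{-3z^2/r^6}\max f\ge e^{-3/16}\max f$ on this range. Summing gives $\max f\le2e^{3/16}/r^3\le1/q$.

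Put $\theta=2\pi\omega/q$. Summation by parts and unimodality give
$$
|1-e^{\mathrm i\theta}|\,|\mathbb Ee^{\mathrm i\theta N}|\le2\max f\le2/q .
$$
Since $|1-e^{\mathrm i\theta}|\ge4/q$, the lemma follows. ∎

**The corpora.** Take $d+1$ groups, indexed by $0,\dots,d$, each containing $3d$ independent blocks. Let $\nu$ be their joint law on $n_0=3d(d+1)m$ tokens. Choose the least $r$ for which
$$
n_0/\sigma^2=2^{14}\cdot3d(d+1)/r^2\le\gamma/2 .
$$
Then $r=\Theta(d)$.

Let $N_i(x)$ count the positive tokens in group $i$, and put $N(x)=(N_0(x),\dots,N_d(x))$. By Lemma A.5 and Fourier inversion, for large $d$ and every $A\in\mathbb Z_q^{d+1}$,
$$
\nu\big(N(x)\equiv A\big)=q^{-(d+1)}\big(1\pm q2^{-3d}\big)^{d+1}=q^{-(d+1)}\big(1\pm2^{-2d}\big). \tag{14}
$$

For a secret $s$, define
$$
\ell_s(x)=N_0(x)-\sum_{i=1}^ds_iN_i(x)=\langle v,x\rangle+b_0 .
$$
The vector $v$ is constant on each block, and $\|v\|_\infty\le1/2$, $|b_0|\le n_0/2$ and $|\ell_s|\le n_0$.

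Append one more token $x_n$, where $n=n_0+1$. The corpus $P_s$ has a class for each integer $j$ with $|jq/2|\le2n_0$. Its joint law is
$$
P_s(j,x,x_n)\ \propto\ \nu(x)\,\exp\Big(-\frac{(\ell_s(x)-jq/2)^2}{2\sigma^2}+(-1)^jx_n\Big). \tag{15}
$$
The label is $j\bmod2$. We have $n=\Theta(d^6)$ and $k=\Theta(d^3)$.

**Part 1.** Let $\Pi$ be the orthogonal projection onto vectors that are constant on blocks. On the first $n_0$ tokens, class $j$ is an Ising model whose interaction is the off-diagonal part of
$$
\tilde J=\beta\Pi-vv^\top/\sigma^2,
$$
and whose field is $(jq/2-b_0)v/\sigma^2$. The width is at most $1+n_0/(4\sigma^2)\le1+\gamma$. The fields are at most $5n_0/(4\sigma^2)\le1$ in absolute value. The last token is isolated, with field $\pm1$.

Since $v$ lies in the range of $\Pi$ and $\|v\|^2/\sigma^2\le1/8$, the eigenvalues of $\tilde J$ lie in $[0,\beta]$. Its diagonal entries lie in $[0,1/m]$. Removing them leaves spread at most $\beta+1/m\le1-1/(2r^2)$. By Appendix A.5, the matrices with this spread bound and width at most 2 form a $(2,2r^2)$-admissible family.

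**Simulation from LWE.** Given a pair $(a,b)\in\mathbb Z_q^d\times\mathbb Z_q$, proceed as follows.

1. Draw a uniform label $c\in\{0,1\}$, and put $A=(b+cq/2,\,a)$.
2. Draw $x$ from $\nu$ conditioned on $N(x)\equiv A$.
3. Draw $x_n$ with field $(-1)^c$.

The second step takes $\mathrm{poly}(d)$ expected time, by rejection sampling within each group.

If $(a,b)$ is uniform, then $(c,x_n)$ is independent of $x$. Every predictor from $x$ then has accuracy exactly $1/2$ on either task. We call this the *null law*.

If $b=\langle s,a\rangle+e$, then $j=2(\ell_s(x)-e)/q$ is an integer with $j\equiv c\pmod2$. The pair $(j,x)$ determines $(a,c,e)$, and has probability
$$
\frac{q^{-d}}2\,\chi\big(\ell_s(x)-jq/2\big)\,\frac{\nu(x)}{\nu(N\equiv N(x))}.
$$
The discrete Gaussian satisfies $\mathbb E\exp(ue)\le\exp(u^2\sigma^2/2)$ (Canonne et al., 2020). The values of $j$ omitted from (15) require $|e|>n_0$, so their total probability is at most $2\exp(-n_0^2/2\sigma^2)\le2^{-2d}$. By (14), the simulated law is therefore within total variation distance $O(2^{-2d})$ of (15).

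**Part 2.** Suppose tokens are masked with probability $\rho\le0.9$. Estimate $\ell_s(x)$ by
$$
\hat\ell=b_0+\frac1{1-\rho}\sum_{u\text{ visible}}v_ux_u .
$$
Given $x$, this estimate is unbiased, with variance $\|v\|^2\rho/(1-\rho)\le9\sigma^2/8$. Since $\mathbb Ee^2\le\sigma^2$, the simulated law has $\mathbb E(\hat\ell-jq/2)^2\le17\sigma^2/8$.

Rounding $2\hat\ell/q$ recovers $j$ unless the error in $\hat\ell$ is at least $q/4=8\sigma$. By Chebyshev's inequality, this has probability at most $17/512$. Given $j$, the last token equals $(-1)^j$ independently with probability $(1+\tanh1)/2>0.88$. Both accuracy claims follow for large $d$.

**Part 3.** Let $1+\varrho_s$ be the density of an LWE sample with respect to the uniform law on $\mathbb Z_q^{d+1}$. The function $\varrho_s$ depends only on $b-\langle s,a\rangle$, has mean zero, and has squared norm at most $q$.

For $s\ne s'$, the vector $s-s'$ has an entry $\pm1$. Hence $(b-\langle s,a\rangle,\,b-\langle s',a\rangle)$ is uniform on $\mathbb Z_q^2$, and the functions $\varrho_s$ are orthogonal.

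Averaging a query over the simulation gives a function $\psi(a,b)\in[-1,1]$ that does not depend on $s$. Bessel's inequality gives $\sum_s\langle\psi,\varrho_s\rangle^2\le q$. Thus at most $4q2^{d/2}$ secrets have $|\langle\psi,\varrho_s\rangle|>2^{-d/4}/2$. For every other secret, the null expectation is a valid answer under $P_s$.

Fix the learner's random bits and answer all queries with null expectations. Count the accuracy of its final predictor as one more query. These queries exclude at most
$$
(2^{d/4}+1)\cdot4q2^{d/2}=o(2^d)
$$
secrets. For the remaining secrets, all answers are valid and the accuracy is at most $1/2+2^{-d/4}$. Averaging over the random bits gives a secret on which the success probability is $o(1)$.

**Part 4.** Apply the simulation to the challenge samples, and run the learner with time limit $T$. Test its predictor on a large constant number of fresh simulated samples, and accept if the empirical accuracy exceeds $0.55$.

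In the LWE case, the total simulation error is $O(T2^{-2d})=o(1)$, so we accept with probability at least $0.6$. In the uniform case the true accuracy is $1/2$, so we accept with probability at most $0.1$. ∎

### A.5 Proof of Corollary 4.5

Consider the family of matrices of width at most $1-\gamma$, and the family of matrices of width at most $\lambda$ and spread at most $1-\gamma$. Take $\lambda\ge B$. We check that both are admissible.

Connectivity follows from (F1) and (F2), respectively. Both families are convex, and approximate projection onto them is a semidefinite program. Replacing $J$ by $DJD$ does not increase the width. It does not increase the spread either, because $\lambda_{\min}(J)\le0\le\lambda_{\max}(J)$ and $\|D\|_{op}\le1$. Part 1 now follows from Theorem 4.3.

For Part 2, use the corpora of Theorem 4.4. If $\mathrm{KL}(P_s\|Q)\le0.01$, Pinsker's inequality gives total variation distance below $0.08$. Predicting the last token with $Q$ then has accuracy at least $0.85-0.16>0.6$, with room for approximate evaluation. So the generation guarantee yields a successful learner.

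For classification, delete the last token. What remains is still a mixture of Ising models of width at most $1+\gamma$, and its Bayes error is at most $0.04$. The classification guarantee again yields a successful learner. Parts 3 and 4 of Theorem 4.4, with $d=\Theta(n^{1/6})$, complete the proof. ∎
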